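# Optimal Direction Learning and Test Power for Anchor-based Relative Similarity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A relative similarity test decides whether $\mathbb P$ or $\mathbb Q$ is nearer to an anchor $\mathbb U$. Zhou, Peng, Tian and Liu learn a kernel and a direction by maximizing an anchor-based maximum discrepancy (AMD), and then test that direction. Their power theorem is asymptotic and depends on the unknown probability $\beta$ that the learned direction is correct. We replace it with finite-sample guarantees and matching lower bounds. Consider Lipschitz deep kernels, a sample space of dimension $s$, and samples of size $m$. The smallest AMD at which a correct direction can be learned has order $m^{-1/2}+m^{-2/s}$. The smallest at which it can be certified has order $m^{-1/2}+m^{-3/(2s)}$. A single two-phase test attains both rates, with optimal dependence on the error probabilities. Changing the test is necessary: for every $s>2$, maximizing the empirical AMD asymptotically does no better than a coin toss on alternatives where our test has power tending to one.

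## 1 Introduction

Choosing between two generative models, or between two training sets, often comes down to asking which of two distributions better matches a reference. Kernel tests answer this by comparing two maximum mean discrepancies (MMDs) [2, 3]. The answer can depend on the kernel, so Zhou et al. [1] learn the kernel and the alternative hypothesis together, and test the result on fresh data.

**The Unknown Success Probability.** Their power theorem [1, Theorem 5] expresses the gain over a randomly chosen alternative as
$$(\beta-\tfrac12)\,\Phi\!\Big(\sqrt m\,\frac{|d^{\kappa^*}|-F\tau_\alpha}{\sigma}\Big)+O(e^{-m}).\tag{1}$$
Here $d^{\kappa^*}$ is the discrepancy of the learned kernel, $F$ is the learned sign, $F\tau_\alpha$ is the threshold, and $\sigma^2$ is an asymptotic variance assumed to be positive. The formula is informative only if $\beta$ and $|d^{\kappa^*}|$ are large. Their consistency theorem [1, Theorem 3] needs a covering assumption and gives no rate, so neither quantity is controlled at any finite sample size.

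**The Limit of Uniform Convergence.** Uniform bounds for learned kernels [4, 5] can control both quantities once the AMD exceeds the estimation error. For Lipschitz deep kernels in dimension $s>2$, that error has order $m^{-1/s}$. Much weaker signals turn out to be detectable.

**Our Solution.** We keep the two phases and the form of the kernel, but change what each phase computes.

- Phase I (Section 3.2) builds a two-dimensional feature from local averages at several scales. It then chooses a sign and a linear combination of the two coordinates.
- Phase II (Section 3.3) tests two ordinary means. Its level holds at every sample size, including in degenerate cases.

For fixed error probabilities, our results are as follows.

| Goal | Required size of the AMD | Result |
|---|---|---|
| Find a kernel nearly attaining the AMD ($s>2$) | $\asymp m^{-1/s}$ | Theorem 2 |
| Nontrivial $\beta$ or power with Phase I of [1] ($s>2$) | at least $m^{-3/(2s+2)}/\log m$ | Theorem 7 |
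| Power close to one | $\asymp m^{-1/2}+m^{-3/(2s)}$ | Theorems 4 and 6 |
| $\beta$ close to one | $\asymp m^{-1/2}+m^{-2/s}$ | Theorems 4 and 6 |

The exponent $3/(2s)$ is known from Wasserstein two-sample testing [6, 7]. We show that it persists, without logarithmic loss, when the null is composite and the test must return a kernel and a sign. Appendix B discusses earlier work.

## 2 Preliminaries

**Anchor-based Maximum Discrepancy.** All kernels are bounded, measurable and positive semidefinite. For a signed measure $v$, write $v(g)=\int g\,dv$, and let $\mu_v$ be its kernel mean embedding. Put
$$a=\mathbb U-\tfrac12(\mathbb P+\mathbb Q),\qquad b=\mathbb P-\mathbb Q,\qquad d^\kappa=\langle\mu_a,\mu_b\rangle_\kappa .$$
Then $2d^\kappa=\mathrm{MMD}^2_\kappa(\mathbb U,\mathbb Q)-\mathrm{MMD}^2_\kappa(\mathbb U,\mathbb P)$. The AMD of a class $\mathcal K$ is $\sup_{\kappa\in\mathcal K}|d^\kappa|$ [1].

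**Deep Kernels.** Let $L_\kappa$ be the Lipschitz constant of the feature map $x\mapsto\kappa(x,\cdot)$. The deep kernels of [1, 4] are
$$\kappa(x,y)=\Big[(1-\epsilon)e^{-\|\phi(x)-\phi(y)\|^2/2\sigma_1^2}+\epsilon\Big]e^{-\|x-y\|^2/2\sigma_2^2},\qquad 0<\epsilon<1.$$
They satisfy $L_\kappa^2\le \mathrm{Lip}(\phi)^2/\sigma_1^2+1/\sigma_2^2$. Let $\mathcal K_L$ consist of those with $L_\kappa\le L$ and with $\phi$ a ReLU network of any size. Write $\mathrm{AMD}_L$ for its AMD.

**Sample Space.** The distributions live on a compact set $\mathcal X\subset\mathbb R^D$ of diameter at most 1. We assume that, for $0<h\le1$, a largest $h$-separated subset of $\mathcal X$ has between $A^{-1}h^{-s}$ and $Ah^{-s}$ points. A rescaled $s$-dimensional cube is an example. The lower estimate is used only for lower bounds. We impose no further condition on the distributions.

Constants $c,C$ depend only on $s$ and $A$. In Theorems 2, 6 and 7 and their proofs, they may also depend on $L$.

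**Testing Procedures.** A procedure receives $m\ge2$ training triples $(z_i,x_i,y_i)$ and $m$ testing triples $(z_i',x_i',y_i')$, all i.i.d. from $\mathbb U\otimes\mathbb P\otimes\mathbb Q$. It returns a kernel $\hat\kappa$, a sign $F$ and a decision $\mathfrak h\in\{0,1\}$. Define
$$\beta=\Pr(Fd^{\hat\kappa}>0),\qquad \text{power}=\Pr(\mathfrak h=1,\ Fd^{\hat\kappa}>0).$$
This $\beta$ is the one in (1), and power counts only correct rejections. The procedure has *level* $\alpha$ if $\Pr(\mathfrak h=1,\ Fd^{\hat\kappa}\le0)\le\alpha$ for all distributions. Throughout, $\alpha,\delta\in(0,1/4]$.

## 3 The Multiscale Relative Similarity Test

### 3.1 The Anchor Margin

For $v$ of total mass zero, let $\|v\|_W=\sup\{v(g):\mathrm{Lip}(g)\le1\}$. Both $\|a\|_W$ and $\|b\|_W$ are at most 1. Define the *margin* of a sign $F$ by
$$\Delta_F=\min_{0\le t\le1}\|(1-t)a+tFb\|_W .$$
These quantities control the discrepancies of all kernels at once.

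**Lemma 1.** *If $L_\kappa<\infty$, then $|d^\kappa|\le L_\kappa^2\|a\|_W\|b\|_W$ and $Fd^\kappa\le2L_\kappa^2\Delta_F$. For any kernel, $Fd^\kappa>0$ implies that $(1-t)a+tFb\neq0$ for all $t\in[0,1]$.*

### 3.2 Phase I: Learning the Kernel and the Direction

**What maximization achieves.** Phase I of [1] uses the estimator
$$\hat d^\kappa=\sum_{i\ne j}\frac{2\kappa(z_i,x_j)-2\kappa(z_i,y_j)-\kappa(x_i,x_j)+\kappa(y_i,y_j)}{2m(m-1)}.$$
For each sign it maximizes $\pm\hat d^\kappa-\lambda(\hat d^\kappa_{\rm aug})^2$. Here $\hat d^\kappa_{\rm aug}$ is the same statistic on $m$ augmented triples. Given the training data, these triples are i.i.d. and the statistic has mean zero. The solution $\kappa^*$ with the larger $|\hat d^\kappa|$ is kept, and $F$ is the sign of $\hat d^{\kappa^*}$.

We call this the *maximizing rule*. We apply it to $\mathcal K_L$ and allow an optimization error of $1/m$. The next result gives the rate missing from [1, Theorem 3].

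**Theorem 2.** *Let $s>2$ and $\ell=\log(1/\delta)$.*

*(a) With probability at least $1-\delta$, the maximizing rule satisfies*
$$|F\hat d^{\kappa^*}-\mathrm{AMD}_L|+(\mathrm{AMD}_L-Fd^{\kappa^*})\le C\big(m^{-1/s}+\sqrt{\ell/m}+\lambda\ell/m\big).$$

*(b) Every procedure with $\hat\kappa\in\mathcal K_L$ has $E[\mathrm{AMD}_L-Fd^{\hat\kappa}]\ge cm^{-1/s}$ for some triple. For some triple, any given estimator of $\mathrm{AMD}_L$ errs by at least $c(m\log m)^{-1/s}$ with probability at least $1/5$.*

To work below this scale, we aim only for the correct sign.

**Labels.** From each training triple, keep one of $z_i,x_i,y_i$ uniformly at random and call it $W_i$. Give it the label $\xi_i=(1,0)$, $(-\frac12,1)$ or $(-\frac12,-1)$, respectively. Then $W_i\sim\mathbb M=(\mathbb U+\mathbb P+\mathbb Q)/3$, and
$$E[\xi f(W)]=\tfrac13\big(a(f),b(f)\big).\tag{2}$$
Draw $N\sim\mathrm{Poi}(m/4)$. Use the first $\min(N,\lfloor m/2\rfloor)$ labeled points for fitting and the last $\lceil m/2\rceil$ for validation.

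**A tree of nets.** Fix a depth $J$. Let $V_0$ be one point of $\mathcal X$, and let $V_j$ be a maximal $2^{-j}$-separated subset for $1\le j\le J$. The parent of a node in $V_j$ is a nearest node in $V_{j-1}$.

Fix a polyhedral norm with $\|x\|/2\le|x|_\diamond\le\|x\|$. List the leaves as $u_1,u_2,\dots$, and set
$$\chi_i(x)=\min\{1,(2-2^J|x-u_i|_\diamond)_+\},\qquad \psi_{u_i}=\max_{l\le i}\chi_l-\max_{l<i}\chi_l,$$
where an empty maximum is zero. These functions are nonnegative ReLU networks that sum to 1 on $\mathcal X$. Each $\psi_u$ vanishes beyond distance $4\cdot2^{-J}$ from $u$. For an internal node $u$, let $\psi_u$ be the sum over the leaves below it.

Assign each fitting point $W$ to leaf $u$ with probability $\psi_u(W)$, and also to all ancestors of that leaf. Let $\hat\eta_u$ be the average label at node $u$, or zero if the node is empty. For positive weights $w_j$ summing to 1, define
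$$\hat f=\sum_{j=1}^Jw_j\sum_{u\in V_j}\hat\eta_u\psi_u:\ \mathcal X\to[-1,1]^2,\qquad f_\theta=\langle\theta,\hat f\rangle .$$

**Two tunings.** Put
$$\gamma=\sqrt{\ell/m},\quad k_j=2^{js},\quad\rho_j=2^{-j}\big(1+\sqrt{k_j/m}\big),\quad B_j=\max\big\{\gamma,\min(1,\sqrt{k_j/m})\big\}.$$
Let $J\ge1$ be the least integer with $k_J\ge K$. We compute $\hat f$ twice:

| Tuning | $\ell$ | $K$ | $w_j$ proportional to |
|---|---|---|---|
| power | $\log(1/(\alpha\delta))$ | $m/\gamma$ | $\rho_j/\sqrt{B_j}$ |
| direction | $\log(1/\delta)$ | $m/\gamma^2$ | $2^{-j}+\rho_j/\sum_{i=1}^J\rho_i$ |

For each tuning, let $\tilde G$ be the validation average of the $2\times2$ matrix $\xi\hat f(W)^\top$. Let $\tilde\sigma(\theta)^2$ be the validation average of $f_\theta(W)^2$, plus $\gamma^2|\theta|_2^2$.

**Selection.** Let $C_0$ be a sufficiently large constant, and let $\Theta_F=\{(1-t,Ft):0\le t\le1\}$. Let $F_0$ be any preferred sign computed from the training data, for example that of the maximizing rule.

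1. With the power tuning, say that $\theta\in\Theta_F$ *supports* $F$ if
$$\min\{(\tilde G\theta)_1,\ F(\tilde G\theta)_2\}\ge C_0\gamma\,\tilde\sigma(\theta).$$
If some sign is supported, select it together with a supporting $\theta$, preferring $F_0$.
2. Otherwise use the direction tuning. Let $F$ be the sign of $\tilde G_{12}$, with ties broken arbitrarily. Let $q$ index the larger diagonal entry of $\tilde G$, and $q'$ the other. Set $\theta_{q'}=1/2$ and $\theta_q=t/2$, where $t=C_0\gamma/\max(\tilde G_{qq},C_0\gamma)$. Then multiply $\theta_2$ by $F$.

In either case put $f=f_\theta$, so that $|f|\le1$. Return $F$ and
$$\hat\kappa(x,y)=\tfrac12\Big[e^{-\tau^2(f(x)-f(y))^2/2}+1\Big]e^{-\tau^4\|x-y\|^2/2},$$
with $0<\tau\le1/(3m)$ small enough that $\hat\kappa\in\mathcal K_L$.

### 3.3 Phase II: Testing the Learned Direction

We test $H_0:Fd^{\hat\kappa}\le0$. Form the two samples
$$T_i=f(z_i')-\tfrac12\big(f(x_i')+f(y_i')\big),\qquad T_i'=F\big(f(x_i')-f(y_i')\big).$$
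Set $\mathfrak h=1$ if each sample has mean greater than
$$\sqrt{\frac{2\hat V\log(2/\alpha)}m}+\frac{28\log(2/\alpha)}{3(m-1)}+\frac1m,\tag{3}$$
where $\hat V$ is its own unbiased sample variance.

**Lemma 3.** *If $\min\{a(f),Fb(f)\}\ge1/m$, then $Fd^{\hat\kappa}>0$. The test has level $\alpha$ for every $m\ge2$, even conditionally on Phase I.*

## 4 Finite-Sample Test Power Comparison

Define
$$\varepsilon_{\rm dir}=\sqrt{\frac{\log(1/\delta)}m}+\Big(\frac{\log(1/\delta)}{m^2}\Big)^{1/s},\qquad
\varepsilon_{\rm pow}=\sqrt{\frac{\log(1/(\alpha\delta))}m}+\Big(\frac{\log(1/(\alpha\delta))}{m^3}\Big)^{1/(2s)}.$$
Each equals $\gamma+K^{-1/s}$ for the corresponding tuning.

**Theorem 4 (main result).** *There is a constant $C_*=C_*(s,A)$ such that the multiscale test satisfies the following.*

*(a) If $\|a\|_W\|b\|_W\ge C_*\varepsilon_{\rm dir}$, then $\beta\ge1-\delta$.*

*(b) If $\max(\Delta_1,\Delta_{-1})\ge C_*\varepsilon_{\rm pow}$, then it rejects correctly on an event of probability at least $1-\delta$. On that event, $F=F_0$ whenever $\Delta_{F_0}\ge C_*\varepsilon_{\rm pow}$.*

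*In particular, take any class of kernels with $L_\kappa\le L$. An AMD of at least $C_*L^2\varepsilon_{\rm dir}$ gives $\beta\ge1-\delta$. An AMD of at least $2C_*L^2\varepsilon_{\rm pow}$ gives power at least $1-\delta$.*

**Comparison with a randomly chosen alternative.** A fair random sign is correct for $\hat\kappa$ with probability at most $1/2$. Under (b), our gain is therefore at least $1/2-\delta$, within $\delta$ of the largest possible leading term in (1). The clause about $F_0$ shows that, above the threshold, the test keeps the sign of the maximizing rule whenever that sign attains the population AMD.

The test also handles arbitrary kernel classes, with no Lipschitz, covering or non-degeneracy assumption.

**Corollary 5.** *Fix distributions on $\mathbb R^D$ with positive AMD for some class of kernels. Map the data into a cube of diameter 1 by a scaled coordinatewise sigmoid. Run the test with fixed $\alpha$ and with $\log(1/\delta_m)=o(m)$. Then its power is at least $1-\delta_m$ for all large $m$.*

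**Comparison with all procedures.** The following bounds allow any output kernel and any use of the $2m$ triples.

**Theorem 6.**

*(a) If $\log(1/\delta)\le m$, every procedure has $\beta<1-\delta$ for some triple with $\mathrm{AMD}_L\ge c\,\varepsilon_{\rm dir}$.*

*(b) If $\log(1/(\alpha\delta))\le m$, every level-$\alpha$ procedure has power less than $1-\delta$ for some triple with $\mathrm{AMD}_L\ge c\,\varepsilon_{\rm pow}$.*

*(c) Take the worst case over $\mathrm{AMD}_L\ge\varepsilon_m$. If $\varepsilon_m=o(m^{-1/2}+m^{-2/s})$, every procedure has $\beta\le\frac12+o(1)$. If $\varepsilon_m=o(m^{-1/2}+m^{-3/(2s)})$, every level-$\alpha$ procedure has power at most $\alpha+o(1)$.*

At a small separation $\varepsilon$, the optimal sample sizes are thus
$$m_{\rm dir}\asymp\frac{\log(1/\delta)}{\varepsilon^2}+\frac{\log^{1/2}(1/\delta)}{\varepsilon^{s/2}},\qquad
m_{\rm pow}\asymp\frac{\log(1/(\alpha\delta))}{\varepsilon^2}+\frac{\log^{1/3}(1/(\alpha\delta))}{\varepsilon^{2s/3}}.$$
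For $s>3$, learning a correct direction is polynomially cheaper than certifying it.

**Comparison with the maximizing rule.** A sharper analysis of the test in [1] could not reach these rates.

**Theorem 7.** *Fix $s>2$ and $\lambda\ge0$. There are triples with $\mathrm{AMD}_L\ge m^{-3/(2s+2)}/\log m$ on which the maximizing rule has $\beta\le\frac12+o(1)$. Suppose it is followed by any test on fresh data whose level, given Phase I, is uniformly at most $\alpha+o(1)$. Then the power on these triples is at most $\alpha+o(1)$.*

Since $3/(2s+2)<\min\{1/2,\,3/(2s)\}$, Theorem 4 gives our test power at least $1-\exp(-m^c)$ on the same triples for large $m$.

## 5 Conclusion

For Lipschitz deep kernels, we have determined up to constants the signal needed to learn a relative similarity direction and the signal needed to certify it. In dimension greater than two, both are polynomially smaller than the AMD estimation error, and empirical maximization attains neither.

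## 6 Limitation Statement

As in [1], a conclusion concerns the returned kernel, and other kernels may give the opposite order. Our kernel is nearly flat and is not intended to estimate the AMD. Its network grows with $m$, so it may fall outside a prescribed architecture. The lower bounds concern $\mathcal K_L$, and smaller classes can be easier.

The test uses $\mathcal X,s,A$ and $\delta$. Its constants are not optimized, and we report no experiments. Theorem 2 leaves a factor $(\log m)^{1/s}$ open for estimating the value of the AMD.

## Appendix A. Detailed Proofs

### A.1 Proof of Lemma 1

Functions in the unit ball of the RKHS are $L_\kappa$-Lipschitz, so $\|\mu_v\|_\kappa\le L_\kappa\|v\|_W$. This gives the first bound. For $v_t=(1-t)a+tFb$,
$$\langle\mu_{v_t},\mu_{a+Fb}\rangle=(1-t)\|\mu_a\|^2+t\|\mu_b\|^2+Fd^\kappa\ge Fd^\kappa .$$
The other two claims follow, using $\|a+Fb\|_W\le2$. ∎

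### A.2 Proof of Theorem 2

All our lower bounds use one family of triples. Fix $k\ge1$, and put $h=(8Ak)^{-1/s}$ and $c_0=(4A)^{-1/s}/2$.

Take $8k$ points that are $h$-separated and four points that are $2c_0$-separated. The open $c_0$-balls around the latter are disjoint. So two of these balls, with centers $x_+$ and $x_-$, together miss at least $4k$ of the former points. Cover $\mathcal X$ by at most $k$ balls of radius $(A/k)^{1/s}$, assign each of those $4k$ points to one ball, and pair points within balls. This yields $k$ disjoint pairs $u_i^\pm$ with $\|u_i^+-u_i^-\|\le Ch$.

For parameters $|t_i|\le\omega_i$, let $\Omega=1+\sum_i\omega_i$ and $\mathbb B=\frac12\sum_i\omega_i(\delta_{u_i^+}+\delta_{u_i^-})$. Define
$$\mathbb P=\frac{\delta_{x_+}+\mathbb B}\Omega,\qquad\mathbb Q=\frac{\delta_{x_-}+\mathbb B}\Omega,\qquad\mathbb U=\frac{\mathbb P+\mathbb Q}2+\frac1{2\Omega}\sum_it_i(\delta_{u_i^+}-\delta_{u_i^-}).\tag{4}$$
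Write $g_\kappa=\kappa(x_+,\cdot)-\kappa(x_-,\cdot)$ and $\Gamma_i(\kappa)=g_\kappa(u_i^+)-g_\kappa(u_i^-)$. For every kernel,
$$d^\kappa=\frac1{2\Omega^2}\sum_it_i\Gamma_i(\kappa).\tag{5}$$

**Lemma 8.** *For $\kappa\in\mathcal K_L$, we have $|\Gamma_i(\kappa)|\le Ch$. There is $c_1>0$ such that, for every 1-Lipschitz $g$ with $|g|\le1$, some sequence in $\mathcal K_L$ has $g_\kappa\to c_1g$ at all the points $u_i^\pm$. Consequently $\mathrm{AMD}_L\asymp h\,\Omega^{-2}\sum_i|t_i|$.*

*Proof.* By Cauchy–Schwarz, $|\Gamma_i|\le L^2\|x_+-x_-\|\,\|u_i^+-u_i^-\|$.

Let $r=c_0L/8$ and $\chi(t)=\frac12(e^{-(t-r)^2/2}-e^{-(t+r)^2/2})$. Since $\chi(0)=0$ and $\chi'(0)>0$, it has a Lipschitz inverse near zero. For small $c_1$, the function $\phi=\chi^{-1}(c_1g)$ on the paired points is $r$-Lipschitz and bounded by $r$.

Set $\phi(x_\pm)=\pm r$. The resulting function on a finite set is $L/4$-Lipschitz. It extends to the $L/2$-Lipschitz ReLU network $\min_u\{\phi(u)+\frac L2|\cdot-u|_\diamond\}$. Take $\epsilon=\frac12$, $\sigma_1=1$ and $\sigma_2\to\infty$. Then $g_\kappa\to\chi\circ\phi=c_1g$ on the paired points.

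The last claim follows from (5), using $g(u_i^\pm)=\pm\,\mathrm{sign}(t_i)h/2$ for the lower bound. ∎

*Proof of (a).* Let $\hat a,\hat b$ be the empirical versions of $a,b$. Restoring the diagonal terms gives
$$|\hat d^\kappa-\langle\mu_{\hat a},\mu_{\hat b}\rangle_\kappa|\le C/m.\tag{6}$$
Hence $\sup_\kappa|\hat d^\kappa-d^\kappa|\le L^2(\|\hat a-a\|_W+\|\hat b-b\|_W)+C/m$. Under our packing bound with $s>2$, an empirical measure has expected $\|\cdot\|_W$ error at most $Cm^{-1/s}$ [11]. By the bounded differences inequality, the supremum is at most $C(m^{-1/s}+\sqrt{\ell/m})$ with probability at least $1-\delta/2$.

Choose $\kappa_0$ from the training data so that $|\hat d^{\kappa_0}|$ is within $1/m$ of its supremum. Hoeffding's inequality for U-statistics gives $(\hat d_{\rm aug}^{\kappa_0})^2\le C\ell/m$ with conditional probability at least $1-\delta/2$. Comparing with $\kappa_0$ in the optimization of the matching sign yields
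$$|\hat d^{\kappa^*}|\ge\sup_\kappa|\hat d^\kappa|-C(1+\lambda\ell)/m.\tag{7}$$
These two bounds prove (a).

*Proof of (b).* Take $\omega_i=1/k$ and independent fair signs $t_i=\pm1/k$. At most $2m$ pairs are visited by the sample from $\mathbb U$. Given the data, the other $t_i$ remain fair. So (5) gives $E[Fd^{\hat\kappa}]\le Chm/k$ on average over the signs, while $\mathrm{AMD}_L\ge ch$. Take $k$ to be a large multiple of $m$.

For the second claim we use the following consequence of [10, Theorem 1.1 and Corollary 3.2]. There is $\epsilon_2>0$ such that, for each fixed $\epsilon_1\in(0,\epsilon_2)$, distinguishing $\|p-\mathrm{unif}\|_1\le\epsilon_1$ from $\|p-\mathrm{unif}\|_1\ge\epsilon_2$ on $k$ symbols, with success probability $4/5$, needs at least $c(\epsilon_1)k/\log k$ samples.

Take $\omega_i=p_i+1/k$ and $t_i=p_i-1/k$. Each observation from (4) can be simulated with one draw from $p$, and $\mathrm{AMD}_L\asymp h\|p-\mathrm{unif}\|_1$. For small $\epsilon_1$, the two hypotheses therefore have AMD values separated by $ch$. Take $k=\lceil Cm\log m\rceil$ with $C$ large. ∎

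### A.3 Proof of Lemma 3

Since $|f|\le1$ and $\operatorname{diam}\mathcal X\le1$, Taylor's formula gives
$$\big|\hat\kappa(x,y)-1+\tfrac14\tau^2(f(x)-f(y))^2\big|\le\tau^4 .$$
The measures $a,b$ have total mass zero and total variation norm at most 2. Integrating against $a\otimes b$ gives
$$|d^{\hat\kappa}-\tfrac12\tau^2a(f)b(f)|\le4\tau^4.$$
The first claim follows because $4\tau^2<1/(2m^2)$.

Condition on Phase I. Under $H_0$, one of the two samples therefore has expectation less than $1/m$. For i.i.d. variables in an interval of length 4, the empirical Bernstein inequality [9, Theorem 4] states that the sample mean exceeds the expectation by more than the first two terms of (3) with probability at most $\alpha$. Both samples take values in $[-2,2]$. ∎

### A.4 Proofs of Theorem 4 and Corollary 5

We first prove three lemmas, each for either tuning. Note that $\ell\ge1$.

Write $n=m/4$ and $\|f\|=\|f\|_{L^2(\mathbb M)}$. For a node $u$, put
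$$p_u=\mathbb M(\psi_u),\qquad\eta_u=E[\xi\psi_u(W)]/p_u,\qquad\pi_u=1-e^{-np_u},$$
omitting nodes with $p_u=0$. Define
$$S_j=\sum_{u\in V_j}p_u\pi_u\eta_u\eta_u^\top,\qquad S=\sum_jw_jS_j,\qquad G=\sum_jw_j\sum_{u\in V_j}p_u\eta_u\hat\eta_u^\top,\qquad B=\sum_jw_jB_j,$$
and $\|\theta\|_S=(\theta^\top S\theta)^{1/2}$. By (2), $G\theta=\frac13(a(f_\theta),b(f_\theta))$. We have $B\ge\gamma$, the diagonal entries of $S$ are at most 1, and $\sum_jw_j\|\theta\|_{S_j}\le\|\theta\|_S$ by Jensen's inequality.

**Lemma 9 (fitting).** *Suppose the fitting sample has untruncated size $\mathrm{Poi}(n)$. With probability at least $1-e^{-\ell}/10$, for all $\theta,\theta'$,*
$$|\theta'^\top(G-S)\theta|\le C_1\gamma\|\theta'\|_S|\theta|_1,\qquad\|f_\theta\|\le\|\theta\|_S+C_1B|\theta|_1 .$$

*Proof.* We use standard properties of the sub-Gaussian norm $\|\cdot\|_{\psi_2}$ [12, Chapter 2]. By Poisson thinning, the $\hat\eta_u$ on one level are independent, with means $\pi_u\eta_u$.

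Fix a coordinate $r$. Given the count $N_u$, Hoeffding's inequality bounds $\Pr(|\hat\eta_{ur}-\eta_{ur}|>t)$ by $2e^{-N_ut^2/2}$, and this also holds when $N_u=0$. Averaging gives
$$2\exp\{-np_u(1-e^{-t^2/2})\}\le2e^{-np_ut^2/5}\qquad(0\le t\le2).$$
The probability is zero for $t>2$. Hence $\zeta_u=\hat\eta_{ur}-\pi_u\eta_{ur}$ satisfies
$$\|\zeta_u\|_{\psi_2}^2\le C\min\{1,(np_u)^{-1}\}\le C\pi_u/(np_u).\tag{8}$$

By independence, $\sum_{u\in V_j}p_u\langle\theta',\eta_u\rangle\zeta_u$ has sub-Gaussian norm at most $C\|\theta'\|_{S_j}/\sqrt n$. The triangle inequality across levels gives
$$\|\theta'^\top(G-S)e_r\|_{\psi_2}\le C\|\theta'\|_S/\sqrt n.$$
Apply the resulting tail bound to $r=1,2$ and to orthonormal eigenvectors $o_1,o_2$ of $S$. For $\theta'=\sum_ic_io_i$ we have $\sum_i|c_i|\|o_i\|_S\le\sqrt2\|\theta'\|_S$, which proves the first claim.

Next let $E_{jr}^2=\sum_{u\in V_j}p_u\zeta_u^2$. Since the $\psi_u$ on each level form a partition of unity, Jensen's inequality gives
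$$\|f_\theta\|\le\|\theta\|_S+\sum_r|\theta_r|\sum_jw_jE_{jr}.$$
By (8) and concavity of $x\mapsto x^{\pi_u}$, we have $E\exp(np_u\zeta_u^2/C)\le2^{\pi_u}$. Also $\sum_{u\in V_j}\pi_u\le\min(n,Ak_j)\le CnB_j^2$. Multiplying over $u$ shows that $E\exp\{n(E_{jr}^2-C'B_j^2)/C\}\le1$ for a constant $C'$.

Thus $E_{jr}$ is at most $\sqrt{C'}B_j$ plus a variable of sub-Gaussian norm at most $\sqrt{C/n}$. Sum with the weights $w_j$, apply the tail bound, and use $\gamma\le B$. ∎

**Lemma 10 (signal).** *Let $\gamma\le1$, $|\theta|_1\le1$ and $v=\theta_1a+\theta_2b$. With the power tuning,*
$$\|v\|_W\le C\varepsilon_{\rm pow}\big(1+\|\theta\|_S/\sqrt{\gamma B}\big).$$
*With the direction tuning,*
$$\|v\|_W\le C\varepsilon_{\rm dir}(1+\|\theta\|_S/\gamma)\qquad\text{and}\qquad\|v\|_W\le C(m^{-1/s}+\|\theta\|_S).$$

*Proof.* For a 1-Lipschitz $g$, let $g_j=\sum_{u\in V_j}g(u)\psi_u$. On $\mathcal X$, the function $g_0$ is constant and $|g-g_j|\le6\cdot2^{-j}$. The difference $g_j-g_{j-1}$ is a combination of the $\psi_u$, $u\in V_j$, with coefficients of size at most $2^{1-j}$. Since $p_u/\pi_u\le p_u+1/n$,
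$$|v(g_j-g_{j-1})|\le6\cdot2^{-j}\sum_{u\in V_j}p_u|\langle\theta,\eta_u\rangle|\le6\cdot2^{-j}\|\theta\|_{S_j}\Big(\sum_{u\in V_j}\frac{p_u}{\pi_u}\Big)^{1/2}\le C\rho_j\|\theta\|_{S_j}.$$
Therefore, for every $J'\le J$,
$$\|v\|_W\le C2^{-J'}+C\sum_{j\le J'}\rho_j\|\theta\|_{S_j}.\tag{9}$$

Both tunings have $K\ge\gamma^{-3}$ and $K\le k_J\le2^sK$. We claim that
$$\sum_{j\le J}2^{-j}\Big[\gamma+(\gamma k_j/K)^{1/4}+(k_j/K)^{1/2}\Big]\le C(\gamma+K^{-1/s}).\tag{10}$$
If $s\le3$, the second terms sum to at most $\gamma\sum_j2^{-j/4}$. The third terms sum to at most $K^{-1/2}\sum_jk_j^{1/6}\le CK^{-1/3}\le C\gamma$. If $s>3$, the weighted AM–GM inequality bounds the bracket by $C[\gamma+(k_j/K)^{1/3}]$, and $K^{-1/3}\sum_jk_j^{1/3-1/s}\le CK^{-1/s}$. This proves (10).

For the power tuning, put $H=\sum_j\rho_j\sqrt{B_j}$. In the ranges $k_j\le\ell$, $\ell<k_j\le m$ and $k_j>m$, the number $\rho_j\sqrt{\gamma B_j}$ is at most twice the first, second and third term of the summand in (10), respectively. So $H\sqrt\gamma\le C\varepsilon_{\rm pow}$. The choice of weights gives $\sum_j\rho_j^2/w_j=H^2/B$. Apply Cauchy–Schwarz in (9) with $J'=J$.

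For the direction tuning, (10) gives $\gamma\sum_j\rho_j\le C\varepsilon_{\rm dir}$, and $\rho_j\le2w_j\sum_i\rho_i$. This proves the first bound. For the second, take the least $J'$ with $k_{J'}\ge m$, and note that $\rho_j\le C2^{-j}\le Cw_j$ for $j\le J'$. ∎

**Lemma 11 (validation).** *Let $\sigma(\theta)^2=\|f_\theta\|^2+\gamma^2|\theta|_2^2$. Given $\hat f$, with probability at least $1-e^{-\ell}/10$, for all $\theta$,*
$$|(\tilde G-G)\theta|_\infty\le C_1\gamma\sigma(\theta),\qquad\sigma(\theta)/C_1\le\tilde\sigma(\theta)\le C_1\sigma(\theta).$$

*Proof.* Let $o_1,o_2$ be orthonormal eigenvectors of $\int\hat f\hat f^\top d\mathbb M$. By Bernstein's inequality, with the stated probability the validation averages of all $\xi_rf_{o_i}$ and $f_{o_i}f_{o_l}$ are within $C\gamma(\|f_{o_i}\|+\gamma)$ of their means. Expanding $\theta$ in this basis gives the first claim. It also gives
$$|\tilde\sigma^2-\sigma^2|\le C\gamma|\theta|_2\,\sigma\le C\min(\sigma,\tilde\sigma)\,\sigma,$$
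which implies the second. ∎

*Proof of Theorem 4.* Take the same $C_1$ in Lemmas 9 and 11. Below, $R$ denotes a constant that can be made as large as needed by increasing $C_*$ after $C_0$ is fixed.

Each hypothesis forces $\gamma\le1/C_*$ for its own tuning. Truncation of the Poisson sample therefore has probability at most $(e/4)^{m/4}\le\delta/10$. We work on the event that there is no truncation, Lemma 9 holds for the relevant tuning, and Lemma 11 holds for both tunings. It has probability at least $1-0.4\delta$.

*Step 1: a supported sign is correct and is certified.* For $\theta\in\Theta_F$, we have $\frac12(\|f_\theta\|+\gamma)\le\sigma(\theta)\le\|f_\theta\|+\gamma$. If $\theta$ supports $F$, Lemma 11 gives
$$\min\{a(f),Fb(f)\}\ge(C_0/C_1-C_1)\,\gamma(\|f\|+\gamma).\tag{11}$$
For large $C_0$ this exceeds $\gamma^2\ge1/m$, so $Fd^{\hat\kappa}>0$ by Lemma 3.

Both $T_i$ and $T_i'$ are bounded and have second moment at most $C\|f\|^2$. Apply Bernstein's inequality to them and to their squares. With conditional probability at least $1-\delta/10$, the errors of both sample means and both thresholds (3) are at most $C\gamma(\|f\|+\gamma)$. For large $C_0$, (11) then forces rejection.

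*Step 2: a sign with a large margin is supported.* Suppose $\Delta_F\ge C_*\varepsilon_{\rm pow}$. Lemma 10 gives $\|\theta\|_S^2\ge R^2\gamma B\ge R^2\gamma^2$ for every $\theta\in\Theta_F$. By Lemma 9,
$$\theta^\top G\theta\ge\tfrac12\|\theta\|_S^2,\qquad\gamma(\|f_\theta\|+\gamma)\le\Big(\frac1R+\frac{C_1+1}{R^2}\Big)\|\theta\|_S^2.\tag{12}$$

For $\theta=(1-t,Ft)$, write $q_1(t)=(G\theta)_1$ and $q_2(t)=F(G\theta)_2$, so that $\theta^\top G\theta=(1-t)q_1+tq_2$. There is a $t$ at which this average equals $\min(q_1,q_2)$. Indeed, take $t=0$ if $q_1(0)\le q_2(0)$, and $t=1$ if $q_2(1)\le q_1(1)$. Otherwise take a point where the two functions cross.

At this $t$, for large $R$, (12) gives $\min(q_1,q_2)\ge(C_0+1)C_1\gamma\sigma(\theta)$. By Lemma 11, $\theta$ supports $F$. The argument covers both signs simultaneously, so with Step 1 it proves (b).

*Step 3: the second selection rule is correct.* Assume the hypothesis of (a). By Step 1, we need only treat the case where no sign is supported. Use the direction tuning.

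Let $M_+\ge M_-$ be the numbers $\|a\|_W,\|b\|_W$ in decreasing order. Then $M_-\ge C_*\varepsilon_{\rm dir}$ and $M_+\ge\sqrt{C_*\varepsilon_{\rm dir}}\ge\sqrt{C_*}\,m^{-1/s}$. By the two direction bounds in Lemma 10, the corresponding basis vectors have $S$-norms at least $c\gamma M_-/\varepsilon_{\rm dir}$ and $cM_+$. So $x=\|e_{q'}\|_S$ and $y=\|e_q\|_S$ satisfy
$$xy\ge R\gamma,\qquad R\gamma\le x\le1,\qquad R\gamma\le y\le1 .$$

By Lemmas 9 and 11, every entry of $\tilde G-S$ has size at most $3C_1\gamma$. Exchanging $\mathbb P$ and $\mathbb Q$ if necessary, assume $F=1$. Then $S_{12}\ge-3C_1\gamma$.

Since $\max(x,y)^2\ge R\gamma$, we have $\tilde G_{qq}\ge(R-3C_1)\gamma$. For large $R$ it follows that $t=C_0\gamma/\tilde G_{qq}\le1$ and $C_0\gamma/2\le ty^2\le2C_0\gamma$. As $2\theta=e_{q'}+te_q$, Lemma 9 gives, for large $C_0$ and then large $R$,
$$2(G\theta)_q\ge S_{12}+ty^2-2C_1\gamma y\ge(C_0/2-5C_1)\gamma\ge\gamma^2,$$
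$$2(G\theta)_{q'}\ge x^2-3C_1\gamma t-2C_1\gamma x\ge x^2\Big(1-\frac{6C_0C_1}{R^2}-\frac{2C_1}R\Big)\ge\gamma^2 .$$
Thus $a(f),b(f)\ge\frac32\gamma^2\ge1/m$, and Lemma 3 proves (a). The statements about AMD follow from Lemma 1. ∎

*Proof of Corollary 5.* The last claim of Lemma 1 does not use compactness. It gives a sign $F$ with $(1-t)a+tFb\ne0$ for all $t$. The sigmoid is injective, so the same holds for the image measures. Their $W$-norm is continuous and positive in $t\in[0,1]$, hence $\Delta_F>0$. Since $\varepsilon_{\rm pow}\to0$, Theorem 4(b) applies for large $m$. ∎

### A.5 Proof of Theorem 6

Let $\Psi(x)=\frac12(1-\sqrt{1-e^{-x}})$. It is convex and decreasing, and $\Psi(x)\ge e^{-x}/4$.

**Two-point bounds.** In (4), take $k=1$, $\omega_1=1$ and $t_1\in\{0,\pm t\}$ with $t\le1/2$. The Kullback–Leibler divergence between any two of the resulting data laws is at most $Cmt^2$. The triples with $t_1=\pm t$ have $\mathrm{AMD}_L\ge ct$, and they have opposite values of $d^\kappa$ for every kernel. By the Bretagnolle–Huber inequality $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$, one of them has
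$$1-\beta\ge\Psi(Cmt^2).\tag{13}$$

**A prior that hides the direction.** Let $\bar m=4m$, $k\ge64m$, $q=\bar m/k$ and $0<\rho\le e^{-4}/40$. Draw $(\omega_i,t_i)=(\lambda_i,\vartheta_i)/\bar m$ independently as follows.

- With probability $q$, the pair is *heavy*: $\vartheta_i\sim N(0,q)$ and $\lambda_i=\sqrt{1+\vartheta_i^2}$.
- Otherwise it is *light*: $\lambda_i=\rho q$ and $\vartheta_i=\pm\rho q$ with a fair sign.

Since $E\exp(\lambda_i1_{\rm heavy})\le1+7q$, the heavy $\lambda_i$ sum to at most $8\bar m$, except with probability $e^{-\bar m}$. On this event, $\Omega\le10$ and at least half the pairs are light. So $\mathrm{AMD}_L\ge c\rho k^{-1/s}$.

Observe three Poisson processes with intensities $\bar m\Omega\,\mathbb U$, $\bar m\Omega\,\mathbb P$ and $\bar m\Omega\,\mathbb Q$. Except with probability $3e^{-m/2}$, each has at least $2m$ points. In that case, run the procedure on $2m$ randomly selected and ordered points from each, which have the required i.i.d. laws. Otherwise return any kernel and sign, with $\mathfrak h=0$. The exceptional events have total probability at most $4e^{-m/2}$.

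The counts at $x_\pm$ have parameter-free laws, so the pairs are independent under the posterior. Suppose a pair has $N$ observations in total, of which $N_\pm$ come from $\mathbb U$ and fall at $u_i^\pm$. Up to a common factor, its light likelihood is at most $(2\rho q)^N$. Its heavy likelihood is $e^{\Lambda(\vartheta)}$, where
$$\Lambda(\vartheta)=(N_+-N_-)\operatorname{arsinh}\vartheta+(N-N_+-N_-)\log\sqrt{1+\vartheta^2}-3\sqrt{1+\vartheta^2}.$$
The function $\Lambda$ is $(N+3)$-Lipschitz. Write $E_0$ for expectation under $N(0,q)$. Jensen's inequality gives $E_0e^\Lambda\ge e^{-4}$. Hence a *seen* pair, meaning one with $N\ge1$, is light with posterior probability at most $2e^4\rho$.

Condition on the data and the procedure's randomness, and put $g_i=F\Gamma_i(\hat\kappa)$. By (5), the direction is wrong exactly when $\sum_ig_i\vartheta_i\le0$. By Markov's inequality, with posterior probability at least $1-4e^4\rho$,
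$$\sum_{\text{seen light}}|g_i|\le\sum_{\text{seen heavy}}|g_i|.$$
Condition further on the types of the seen pairs, and assume this inequality holds. Set $\vartheta_i'=\vartheta_i+q\,\mathrm{sign}(g_i)$ on seen heavy pairs, $\vartheta_i'=0$ on seen light pairs, and $\vartheta_i'=\vartheta_i$ on unseen pairs. Then
$$\sum_ig_i\vartheta_i\le\sum_ig_i\vartheta_i'.$$

We now compare the law of $\vartheta'$ with its reflection. Its coordinates are independent, and the unseen ones are symmetric. A seen heavy coordinate has density proportional to $e^{\Lambda'}$ with respect to $N(0,q)$, where $\Lambda'$ is $(N+4)$-Lipschitz. Its Hellinger affinity with its reflection is
$$\frac{E_0\,e^{(\Lambda'(\vartheta)+\Lambda'(-\vartheta))/2}}{E_0\,e^{\Lambda'(\vartheta)}}\ge e^{-q(N+4)^2/2},$$
by Jensen's inequality in the numerator and Gaussian concentration in the denominator.

Put $\Xi=25q\sum_iN_i^2$, where $N_i$ is the count of pair $i$. Affinities multiply, so $\mathrm{TV}(\vartheta',-\vartheta')\le\sqrt{1-e^{-\Xi}}$. It follows that $\sum_ig_i\vartheta_i'\le0$ with conditional probability at least $\Psi(\Xi)$.

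Finally, $EN_i^2=E(3\lambda_i+9\lambda_i^2)\le Cq$, so $E\Xi\le Cm^2/k$. By convexity of $\Psi$, some triple with $\mathrm{AMD}_L\ge c\rho k^{-1/s}$ has
$$1-\beta\ge(1-4e^4\rho)\,\Psi(Cm^2/k)-4e^{-m/2}.\tag{14}$$

*Proof of (a).* Let $\ell=\log(1/\delta)$ and $\gamma=\sqrt{\ell/m}$. We have $0.9\Psi(\ell/100)>1.1\delta$. For $\ell\le4$ the left side is at least $0.36$, and for $\ell\ge4$ we use $\Psi(x)\ge e^{-x}/4$.

So (13) with $t=c\gamma$ gives failure at separation $c\gamma$. If $\gamma$ exceeds a small constant, this suffices, because $\varepsilon_{\rm dir}\le2$. Otherwise $4e^{-m/2}\le\delta/10$. Then (14), with $\rho=e^{-4}/40$ and $k=\lceil C'm^2/\ell\rceil$ for large $C'$, gives failure at separation $c(\ell/m^2)^{1/s}$. Use the larger of the two separations.

*Proof of (b).* Now let $\ell=\log(1/(\alpha\delta))\ge\log16$ and $\gamma=\sqrt{\ell/m}$. Suppose a test rejects with probabilities $p_0\le\alpha$ and $p_1\ge1-1.1\delta$ under two laws. By data processing, the two Kullback–Leibler divergences between these laws sum to at least
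$$(p_1-p_0)\log\frac{p_1(1-p_0)}{p_0(1-p_1)}\ge0.47\log\frac{0.49}{\alpha\delta}\ge\ell/3.\tag{15}$$
When all $t_i=0$, every rejection is false. The two-point family therefore gives failure at separation $c\gamma$. As before, we may now assume $4e^{-m/2}\le\delta/10$.

Modify the prior. Heavy pairs have $(\lambda_i,\vartheta_i)=(1,0)$. Light pairs have $\lambda_i=q$, with $\vartheta_i=0$ under the null and a fair $\vartheta_i=\pm q$ under the alternative. The same Poisson reduction applies, and outside the exceptional event the alternative has $\mathrm{AMD}_L\ge ck^{-1/s}$.

Take six independent $\mathrm{Poi}(1/2)$ counts as the reference law for one pair. The null and alternative densities are
$$q+(1-q)e^{3-3q}q^N\qquad\text{and}\qquad q+(1-q)e^{3-3q}q^N\Upsilon,$$
where $\Upsilon=\frac12(2^{N_+}1_{N_-=0}+2^{N_-}1_{N_+=0})$. We have $\Upsilon=1$ for $N\le1$, and $|\Upsilon-1|\le2^N$ always. So the densities are at least $q$ and differ by at most $4e^3q^2$.

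Both $\chi^2$-divergences per pair are therefore at most $Cq^3$. The total Kullback–Leibler divergences are at most $Cm^3/k^2$. For $k=\lceil C'm/\gamma\rceil$ with large $C'$, power $1-\delta$ would contradict (15). This gives failure at separation $c(\gamma/m)^{1/s}$.

*Proof of (c).* For $\beta$, use (13) with $t=o(m^{-1/2})$ if $s\le4$. If $s>4$, use (14) with $\rho\to0$ and $k/m^2\to\infty$ slowly enough. For power, use the constructions in (b), with $t=o(m^{-1/2})$ if $s\le3$, and with $k/m^{3/2}\to\infty$ slowly enough if $s>3$. The divergences tend to zero, and Pinsker's inequality completes the proof. ∎

### A.6 Proof of Theorem 7

Let $\varepsilon_m=m^{-3/(2s+2)}/\log m$ and $k=\lfloor(C'\varepsilon_m)^{-s}\rfloor$. Then $h\asymp\varepsilon_m\gg m^{-1/2}$ and $hm/k=o(m^{-1/2})$. Also $k\le m^2$ for large $m$. Choose $r$ with $hm/k\ll r\ll m^{-1/2}$.

In (4), take $\omega_i=1/k$ and independent fair $t_i=\pm1/k$. Replace $\mathbb U$ by $\mathbb U+\varsigma rb$, where $\varsigma$ is another independent fair sign. Then
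$$d^\kappa=\tfrac18\sum_it_i\Gamma_i(\kappa)+\varsigma r\|\mu_b\|_\kappa^2,\tag{16}$$
and $\mathrm{AMD}_L\ge ch-L^2r\ge\varepsilon_m$ for large $C'$ and $m$. Probabilities below include the random signs.

*The selected kernel separates $\mathbb P$ from $\mathbb Q$.* Testing $\hat a$ against a 1-Lipschitz extension of $g(u_i^\pm)=\pm\,\mathrm{sign}(t_i)h/2$ gives $\|\hat a\|_W\ge h/4-O_P(m^{-1/2})$. Also $\|\hat b-b\|_W=o_P(1)$. So (6) gives, uniformly over $\mathcal K_L$,
$$\hat d^\kappa=\langle\mu_{\hat a},\mu_b\rangle_\kappa+o_P(\|\hat a\|_W),\qquad\langle\mu_{\hat a},\mu_b\rangle_\kappa=\tfrac12\hat a(g_\kappa).$$
The masses of $\hat a$ at $x_\pm$ are $O_P(m^{-1/2})$. Apply Lemma 8 to a function attaining $\|\hat a\|_W$, and then use (7). This gives
$$|\hat d^{\kappa^*}|\ge(c_1/2-o_P(1))\|\hat a\|_W .$$
On the other hand, $|\langle\mu_{\hat a},\mu_b\rangle_{\kappa^*}|\le L\|\hat a\|_W\|\mu_b\|_{\kappa^*}$. Hence $\|\mu_b\|_{\kappa^*}\ge c$ with probability tending to one.

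*Its sign is decided by $\varsigma$.* Given Phase I, the $t_i$ of pairs not visited by the sample from $\mathbb U$ remain independent and fair. By Lemma 8, the first term in (16) at $\kappa^*$ is therefore $O_P(hm/k+h/\sqrt k)=o_P(r)$. So, on an event $\mathcal E$ of probability $1-o(1)$,
$$d^{\kappa^*}=r'\|\mu_b\|^2_{\kappa^*}\ne0,\qquad\varsigma r'\in[r/2,\,2r].$$
For fixed $(t_i)$, the training laws under $\varsigma=\pm1$ have divergence $O(mr^2)=o(1)$. Hence $\Pr(F=\varsigma)\le\frac12+o(1)$, and the average of $\beta$ is at most $\frac12+o(1)$.

*Phase II cannot detect it.* On $\mathcal E$, the triple $(\mathbb U-r'b,\mathbb P,\mathbb Q)$ has $d^{\kappa^*}=0$. The law of its testing sample is within $o(1)$ of the true law in total variation. The conditional rejection probability is thus at most $\alpha+o(1)$.

By Markov's inequality, $\mathcal E$ has conditional probability $1-o(1)$ for all but an $o(1)$ fraction of the sign choices. One of the remaining choices has $\beta\le\frac12+o(1)$, and it satisfies both conclusions. ∎

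## Appendix B. Relevant Work

Bounliphone et al. [2] introduced the relative MMD test for a fixed kernel. Gerber et al. [3] proved finite-sample upper and lower bounds for a fixed kernel when the anchor is close to a mixture of the two candidates. The AMD, the two-phase formulation and the quantity $\beta$ are due to Zhou et al. [1]. Theorem 2(a) follows the uniform convergence approach of [4, 5], using Dudley's bound [11].

When $\mathbb U=\mathbb P$, the margin is $\Delta_1=\|\mathbb P-\mathbb Q\|_W/2$, which connects our problem to Wasserstein two-sample testing. Do Ba et al. [6] obtained the sample size $\varepsilon^{-2s/3}$ for that problem, up to logarithms, on cubes with $s\ge6$. Lee, Kim and Park [7] characterize its separation radius under privacy constraints up to a logarithmic factor. Both combine finite-alphabet tests, whose optimal non-private rates are given in [13, 14]. We borrow the multiscale reduction of [6], and trees of nets are used for the same purpose in [18]. Aliakbarpour et al. [15] test whether a discrete distribution is a mixture of two others, which is related to testing $\Delta_F=0$. These tests do not return a kernel with a certified direction.

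Gerber, Han and Polyanskiy [8] learn separating sets that give optimal discrete two-sample tests. Their analysis of separation, size and sub-Gaussian fluctuation is the closest precedent for Lemma 9. Our problem needs one function with prescribed signs against two unknown signed measures, across all scales. Steps 2 and 3 in the proof of Theorem 4 provide it. Testing the mean of a learned witness appears in [20], and requiring two tests to reject is the intersection–union principle [19].

Hiding light symbols among heavy ones comes from [16, 17], and Theorem 6(b) adapts that argument. The direction bound in Theorem 6(a) adds Gaussian perturbations on the heavy symbols and compares the posterior with its reflection. To our knowledge, the direction rate and the suboptimality of empirical AMD maximization have not appeared before.
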